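# Convergence in law of a general viscosity algorithm with Wasserstein-nonexpansive random selections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viscosity algorithms for set-valued mappings usually require a common solution that is an endpoint. We drop this requirement and draw the selections at random. In a separable Hilbert space, suppose that the sampling rules are nonexpansive for the Wasserstein distance $W_p$, $1<p<\infty$, and that the unperturbed iteration has a bounded orbit of laws. We study a multi-step scheme with constant weights in $(0,1)$ and an averaged equilibrium step, such as the resolvent. Its laws converge in $W_p$ whenever the viscosity parameters tend to zero and have divergent sum. The limit is the unique stationary law that solves a variational inequality. Under the usual regularity conditions on the parameters, the same argument gives a Browder–Halpern theorem for every nonexpansive self-mapping of the Wasserstein space with a bounded orbit. No compactness is assumed. The latter theorem fails for $p=1$, already for a Markov kernel on an interval.

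*Keywords:* Set-valued mapping, endpoint condition, viscosity approximation, Wasserstein space, variational inequality.

*MSC:* 47H04, 47H09, 47J25, 49Q22, 60J05.

## 1. Introduction

Throughout, $\mathcal H$ is a separable real Hilbert space and $C\subset\mathcal H$ is nonempty, closed and convex. For a bifunction $f$ on $C\times C$ that vanishes on the diagonal, $Sol(f,C)$ consists of the points $x\in C$ with $f(x,y)\ge0$ for all $y\in C$. We write $F(T)$ for the fixed point set of a single-valued or set-valued mapping $T$. A point with $Tx=\{x\}$ is an *endpoint* of $T$.

The viscosity method goes back to Browder [2], Halpern [7] and Moudafi [10]. Marino and Xu [9] added a strongly positive operator $\mathcal A$, and Takahashi and Takahashi [17] combined the method with the resolvent of an equilibrium problem. For set-valued mappings $T_1,\dots,T_m$, Vahidi [18] studied the scheme

$$
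\begin{cases}
y_{n,0}=z_n,\\
y_{n,i}=\alpha_{n,i}z_n+(1-\alpha_{n,i})u_{n,i},\qquad u_{n,i}\in T_iy_{n,i-1}\quad(1\le i\le m),\\
x_{n+1}=\theta_n\gamma h(x_n)+(I-\theta_n\mathcal A)y_{n,m},
\end{cases}\tag{1.1}
$$

where $z_n$ is obtained from $x_n$ by an extragradient step for $f$. The main theorem of [18] assumes that each $T_i$ satisfies condition (E), a weakening of nonexpansiveness. It also assumes that $\Gamma=Sol(f,C)\cap\bigcap_iF(T_i)$ is nonempty and consists of endpoints of every $T_i$. Its conclusion is that $x_n$ tends to the solution $x^\star\in\Gamma$ of

$$\langle(\mathcal A-\gamma h)x^\star,x-x^\star\rangle\ge0\qquad(x\in\Gamma).\tag{1.2}$$

The endpoint condition makes the choice of the $u_{n,i}$ irrelevant. Without it the choice matters, and a natural way to make it is by sampling. The iterates may then fluctuate forever, and the unperturbed scheme may have many stationary laws. We ask: *do the laws of $x_n$ converge, and does the viscosity term select one stationary law, as it selects one point in (1.2)?*

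Let $\mathcal P_p$ be the set of Borel probability measures on $\mathcal H$ with finite $p$-th moment, equipped with

$$W_p(\mu,\nu)=\min\{(\mathbb E\|X-Y\|^p)^{1/p}:X\sim\mu,\ Y\sim\nu\}.$$

**Definition 1.1.** A *nonexpansive kernel* on $C$ is a map $\kappa:C\to\mathcal P_p$ with $W_p(\kappa(x),\kappa(y))\le\|x-y\|$. It *samples* a closed-valued mapping $T$ if $\kappa(x)$ is concentrated on $Tx$ for every $x$.

For $p=1$ this is nonnegative coarse Ricci curvature in the sense of Ollivier [12]. A random choice among nonexpansive maps gives a nonexpansive kernel, but there are others. On the complex plane, give equal weights to the points of $T(re^{i\varphi})=\{\pm re^{i\varphi/2}\}$. This kernel is nonexpansive for every $p$, although $T$ has no continuous selection.

Two earlier results are closest to our question. Hermer, Luke and Sturm [8] proved that independent random iterations of averaged maps of $\mathbb R^d$ converge in law if an invariant law exists. Their limit depends on the initial law. Naldi and Savaré [11] introduced a weak topology on $\mathcal P_2$ with the Opial property, and obtained weak convergence of the iterates of asymptotically regular nonexpansive mappings. The strong convergence theorems known for Banach spaces [14, 16] and CAT($\kappa$) spaces [13, 15] do not apply directly to $\mathcal P_p$. When $\dim\mathcal H\ge2$, arbitrarily close laws can be joined by several geodesics. The usual proofs add two variational inequalities, and here these may refer to different optimal couplings.

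We answer the question affirmatively for $1<p<\infty$, assuming nonexpansive sampling and a bounded orbit of laws. Theorem 3.1 gives convergence in the metric $W_p$ to a limit that is independent of the initial law, and covers all nonexpansive self-mappings of $\mathcal P_p$ with a bounded orbit. Theorem 3.2 applies it to (1.1), with constant weights and with the extragradient step replaced by an averaged mapping, such as the resolvent used in [17]. We do not treat the extragradient step itself, which need not be nonexpansive [6]. Examples 3.5 and 3.6 show that neither $p=1$ nor condition (E) is enough.

## 2. Preliminaries

Fix $1<p<\infty$. Write $W=W_p$ and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. We use the following facts from [1, 19].

- The space $\mathcal P_p$ is complete, and $W^p$ is jointly convex under mixtures.
- Optimal couplings exist and can be chosen measurably. Two joint laws with a common marginal can be glued along it.
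- Joint laws whose marginals range over compact subsets of $\mathcal P_p$ form a relatively compact family for $W_p$.
- A $W_p$-convergent sequence of laws can be realized by random vectors that converge in $L^p$.

The semi-inner product of $L^p(\Omega;\mathcal H)$ is

$$[V,D]=\|D\|_p^{2-p}\,\mathbb E\big(\|D\|^{p-2}\langle V,D\rangle\big),\qquad[V,0]=0.$$

It is linear in $V$ and homogeneous in $D$. It satisfies $|[V,D]|\le\|V\|_p\|D\|_p$ and

$$\|D\|_p^2+2[V,D]\le\|D+V\|_p^2\le\|D\|_p^2+2[V,D+V].\tag{2.1}$$

The space $L^p(\Omega;\mathcal H)$ and its dual are uniformly convex [5]. Hence $[\cdot,\cdot]$ is uniformly continuous on bounded sets, and the following holds.

**(U)** Given $\alpha\in(0,1)$ and $R,\varepsilon>0$, there is $\eta>0$ such that $\|A\|_p,\|B\|_p\le r\le R$ and $\|\alpha A+(1-\alpha)B\|_p\ge r-\eta$ imply $\|A-B\|_p\le\varepsilon$.

These moduli do not depend on $\Omega$, since finitely many random vectors can always be realized on $[0,1]$.

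The last line of (1.1) involves both $x_n$ and $y_{n,m}$, so we must keep track of joint laws.

**Definition 2.1.** A *transition rule* assigns to each $\mu\in\mathcal P_p$ a law $\Sigma_\mu$ on $\mathcal H\times\mathcal H$ with first marginal $\mu$ and second marginal $\Psi\mu\in\mathcal P_p$. A pair $(X,Y)\sim\Sigma_\mu$ is a *step from* $\mu$. Steps $(X,Y)$ from $\mu$ and $(X',Y')$ from $\mu'$, on one probability space, are *matched* if

$$\|Y-Y'\|_p\le\|X-X'\|_p=W(\mu,\mu').$$

The rule is *nonexpansive* if any two laws admit matched steps. In that case $\Psi$ is nonexpansive.

There are two basic examples.

**(a)** A nonexpansive kernel $Q$ on $\mathcal H$ gives the rule $\Sigma_\mu(dx,dy)=\mu(dx)Q(x)(dy)$. To match steps, couple $X,X'$ optimally and then couple $Q(X),Q(X')$ optimally. We call $Q$ *averaged* if $Q(x)$ is the law of $\alpha x+(1-\alpha)U$ with $U\sim\kappa(x)$, for some $\alpha\in(0,1)$ and some nonexpansive kernel $\kappa$ on $\mathcal H$.

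**(b)** Any nonexpansive mapping $\Psi:\mathcal P_p\to\mathcal P_p$ gives the rule $\Sigma_\mu=\mu\otimes\Psi\mu$. To match steps, use two independent optimal couplings.

The first lemma is an Opial-type property. For $p=2$, its first assertion is essentially due to Naldi and Savaré [11].

**Lemma 2.2.** *Every bounded sequence in $\mathcal P_p$ has a subsequence $(\mu_n)$ for which some $\nu\in\mathcal P_p$ has the following property. Let $(X_n,Z_n,V_n)$ be random vectors with $X_n\sim\mu_n$, and suppose that the laws of $Z_n$ and of $V_n$ belong to $\mathcal P_p$ and do not depend on $n$. If*

$$\limsup_n\big(\|X_n-Z_n\|_p-W(\mu_n,\nu)\big)\le0,$$

*then $Z_n\sim\nu$ and $[V_n,X_n-Z_n]\to0$.*

*Proof.* Use an orthonormal basis to embed $\mathcal H$ in $\mathbb R^{\mathbb N}$. Closed balls of $\mathcal H$ are compact in the product topology, so the sequence is tight there. By the theorems of Prokhorov and Skorokhod, along a subsequence there are $\xi_n\sim\mu_n$ converging coordinatewise almost surely to some $\xi$. By Fatou's lemma, the law $\nu$ of $\xi$ belongs to $\mathcal P_p$. Put $R_n=\xi_n-\xi$ and pass to a further subsequence with $\|R_n\|_p\to r$.

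We claim that $[V_n,R_n]\to0$ whenever the $V_n$ have a fixed law in $\mathcal P_p$, however they are coupled with $R_n$. This is clear if $r=0$, so let $r>0$. Let $\Pi_\ell$ be the projection onto the first $\ell$ coordinates. Then $V_n'=1_{\{\|V_n\|\le\ell\}}\Pi_\ell V_n$ approximates $V_n$ in $L^p$ as $\ell\to\infty$, uniformly in $n$. Moreover,

$$|[V_n',R_n]|\le\ell\,\|R_n\|_p^{2-p}\,\mathbb E\big(\|R_n\|^{p-2}\|\Pi_\ell R_n\|\big).$$

The integrand tends to zero in probability. For $p\ge2$ this holds because $\|R_n\|$ is bounded in probability, and for $p<2$ the integrand is at most $\|\Pi_\ell R_n\|^{p-1}$. The integrand is also dominated by the uniformly integrable sequence $\|R_n\|^{p-1}$. The claim follows.

By gluing, assume that $X_n=\xi_n$, and put $D_n=\xi-Z_n$. The claim, applied to $\xi$ and to $Z_n$, gives $[D_n,R_n]\to0$. Hence (2.1) gives $\liminf\|R_n+D_n/2\|_p\ge r$. Since $W(\mu_n,\nu)\le\|R_n\|_p$, the hypothesis gives $\limsup\|R_n+D_n\|_p\le r$. By (U), $\|D_n\|_p\to0$. Thus $Z_n\sim\nu$, and $[V_n,R_n+D_n]\to0$ by uniform continuity. ∎

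The next lemma is an analogue of Bruck's theorem on the metric convexity of fixed point sets [3].

**Lemma 2.3.** *Let $\Psi:\mathcal P_p\to\mathcal P_p$ be nonexpansive, let $\nu_1,\nu_2\in F(\Psi)$, and put $\delta=W(\nu_1,\nu_2)$. Then some $\sigma\in F(\Psi)$ satisfies $W(\sigma,\nu_1)=W(\sigma,\nu_2)=\delta/2$.*

*Proof.* Let $\mathcal M$ be the set of laws within distance $\delta/2$ of both $\nu_1$ and $\nu_2$. It is nonempty, closed, invariant under $\Psi$ and stable under mixtures. By gluing and strict convexity, each of its members is the law of $(Z_1+Z_2)/2$ for some $Z_i\sim\nu_i$. Hence $\mathcal M$ is compact.

Fix $\sigma_0\in\mathcal M$ and $s\in(0,1)$. The map $\sigma\mapsto s\sigma_0+(1-s)\Psi\sigma$ is a contraction of $\mathcal M$ with constant $(1-s)^{1/p}$. Its fixed point $\sigma_s$ satisfies $W(\sigma_s,\Psi\sigma_s)^p\le s\delta^p$. Any cluster point of $\sigma_s$ as $s\to0$ has the required properties. ∎

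An averaged kernel need not move laws along geodesics, so the following lemma needs its own argument.

**Lemma 2.4.** *Let $\Psi$ be induced by an averaged kernel $Q$, and let $\nu\in F(\Psi)$. For every $R>0$,*

$$\rho_n:=\sup\{W(\Psi^n\mu,\Psi^{n+1}\mu):W(\mu,\nu)\le R\}\downarrow0.$$

*Proof.* Coupling the draws from $\kappa$ optimally gives a Markov chain $(X_n,Z_n)$ with any prescribed initial law. Each component is a $Q$-chain with respect to the joint filtration. The difference $D_n=X_n-Z_n$ satisfies

$$D_{n+1}=\alpha D_n+(1-\alpha)E_n,\qquad\|E_n\|_p\le\|D_n\|_p.$$

Thus $\|D_n\|_p$ is nonincreasing. By (U), $\|D_{n+1}-D_n\|_p$ is small whenever $\|D_n\|_p-\|D_{n+1}\|_p$ is small, uniformly for bounded $\|D_0\|_p$.

We first show that

$$e_\ell^p:=\int W(\Psi^\ell\delta_z,\Psi^{\ell+1}\delta_z)^p\,d\nu(z)\to0.\tag{2.2}$$

Take $Z_0\sim\nu$ and, given $Z_0$, take $X_0\sim Q(Z_0)$. Both components are then stationary. By the mean ergodic theorem, $N^{-1}\sum_{n<N}Z_n$ converges in $L^p$ to a shift-invariant vector $\bar Z$. By the Markov property, $\mathbb E(\bar Z\mid Z_0,\dots,Z_n)=g(Z_n)$ for a Borel function $g$ independent of $n$. The number $\|\bar Z-g(Z_n)\|_p$ is constant by stationarity and tends to zero by martingale convergence. Hence $g(Z_n)=\bar Z$ for all $n$.

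The same statements hold for $(X_n)$, with the same $g$. Since $(Z_0,X_0)$ has the law of $(Z_0,Z_1)$, we have $g(X_0)=g(Z_0)$. Therefore

$$\lim_{N\to\infty}\ \sup_\ell\Big\|\frac1N\sum_{n=\ell}^{\ell+N-1}D_n\Big\|_p=0.$$

Since also $\|D_{n+1}-D_n\|_p\to0$, it follows that $\|D_\ell\|_p\to0$. Conditioning on $Z_0$ gives $e_\ell\le\|D_\ell\|_p$, which proves (2.2).

Now let $W(\mu,\nu)\le R$, and couple $X_0\sim\mu$ and $Z_0\sim\nu$ optimally. Fix $\ell$ and $\varepsilon>0$. The total decrease of $\|D_n\|_p$ is at most $R$. So there is an index $n$, bounded in terms of $\ell,\varepsilon,R,\alpha,p$ only, such that

$$\|D_{i+1}-D_i\|_p\le\varepsilon/(\ell+1)\qquad(n\le i\le n+\ell).$$

Then $X_{n+\ell}$ and $X_{n+\ell+1}$ are within $\varepsilon$, in $L^p$, of $Z_{n+\ell}+D_n$ and $Z_{n+\ell+1}+D_n$ respectively. Given $(X_n,Z_n)$, the latter two vectors have the laws $\Psi^\ell\delta_{Z_n}$ and $\Psi^{\ell+1}\delta_{Z_n}$, both translated by $D_n$. Convexity of $W^p$ yields

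$$W(\Psi^{n+\ell}\mu,\Psi^{n+\ell+1}\mu)\le2\varepsilon+e_\ell.$$

Since $\Psi$ is nonexpansive, this bound persists at all later times. Now apply (2.2). ∎

## 3. The algorithm and its convergence

We make the following assumption on the viscosity term.

**(B)** The mapping $\mathcal A:\mathcal H\to\mathcal H$ is Lipschitz and strongly monotone with modulus $\bar\gamma>0$. The mapping $h:\mathcal H\to\mathcal H$ is $k$-Lipschitz, and $\gamma\ge0$ satisfies $\gamma k<\bar\gamma$.

Strongly positive bounded linear operators $\mathcal A$ are included. Put $G(x,y)=\mathcal Ay-\gamma h(x)$. For a step $(X,Y)$ from $\mu$, let $\Phi_t\mu$ be the law of

$$Y-tG(X,Y)=t\gamma h(X)+(I-t\mathcal A)Y.$$

**Theorem 3.1.** *Let $1<p<\infty$ and assume (B). Let $\Sigma$ be a nonexpansive transition rule such that $\Psi$ has a bounded orbit in $\mathcal P_p$.*

*(a) There is exactly one $\nu^\star\in F(\Psi)$ with the following property: for every $\nu\in F(\Psi)$, there are matched steps $(Z,Z^+)$ from $\nu^\star$ and $(X,X^+)$ from $\nu$ such that*

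$$[\mathcal AZ^+-\gamma h(Z),\,X^+-Z^+]\ge0.\tag{3.1}$$

*(b) For small $t>0$, the mapping $\Phi_t$ has a unique fixed point $\nu_t$, and $W(\nu_t,\nu^\star)\to0$ as $t\to0$.*

*(c) Let $\mu_0\in\mathcal P_p$ and $\mu_{n+1}=\Phi_{\theta_n}\mu_n$, where*

*(i) $\theta_n\in(0,1)$, $\theta_n\to0$ and $\sum\theta_n=\infty$.*

*Suppose also that one of the following holds:*

*(ii) $\theta_{n+1}/\theta_n\to1$, or $\sum|\theta_{n+1}-\theta_n|<\infty$;*

*(ii′) $\Sigma$ is induced by an averaged kernel.*

*Then $W(\mu_n,\nu^\star)\to0$.*

Condition (ii) consists of the classical conditions of Xu [21] and Wittmann [20].

*Proof.* Put $c=(\bar\gamma-\gamma k)/2$. If $L$ is a Lipschitz constant of $\mathcal A$, then $I-t\mathcal A$ has Lipschitz constant at most $1-t\bar\gamma+t^2L^2/2$. Hence, for $0\le t\le t_0:=c/L^2$ and matched steps,

$$\|Y-tG(X,Y)-Y'+tG(X',Y')\|_p\le(1-ct)W(\mu,\mu').\tag{3.2}$$

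So $\Phi_t$ is a contraction and $\nu_t$ exists for $0<t\le t_0$. Discarding finitely many terms, we assume that $\theta_n\le t_0$. For arbitrary random vectors in $L^p$, (B) and Hölder's inequality give

$$[G(X,Y)-G(X',Y'),Y-Y']\ge\bar\gamma\|Y-Y'\|_p^2-\gamma k\|X-X'\|_p\|Y-Y'\|_p.\tag{3.3}$$

Let $\mathcal O$ be a bounded orbit of $\Psi$. By (3.2), there is a constant $M_0$ with

$$\operatorname{dist}(\Phi_t\mu,\mathcal O)\le(1-ct)\operatorname{dist}(\mu,\mathcal O)+tM_0.$$

Thus $(\nu_t)$ and $(\mu_n)$ are bounded.

On any bounded set of laws, $\|G(X,Y)\|_p$ is at most some constant $M$. Hence

$$W(\Phi_t\mu,\Psi\mu')\le W(\mu,\mu')+Mt.\tag{3.4}$$

By (2.1) and uniform continuity, matched steps from laws in that set also satisfy

$$W(\Phi_t\mu,\Psi\mu')^2\le W(\mu,\mu')^2-2t[G(X,Y),Y-Y']+t\,\omega(t),\tag{3.5}$$

where $\omega(t)\ge0$ tends to zero with $t$. In each step below, $M$ and $\omega$ refer to a bounded set containing all the laws involved.

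*Step 1. Every sequence $t_n\to0$ has a subsequence along which $\nu_{t_n}$ converges to a fixed point of $\Psi$.*

Apply Lemma 2.2 to $(\nu_{t_n})$, obtaining a subsequence and a law $\nu$. Take matched steps $(X_n,Y_n)$ from $\nu_{t_n}$ and $(Z_n,Z_n^+)$ from $\nu$. Put

$$X_n^+=Y_n-t_nG(X_n,Y_n),\qquad V_n=G(Z_n,Z_n^+).$$

Then $X_n^+\sim\nu_{t_n}$, $Z_n^+\sim\Psi\nu$, and $\|X_n^+-Z_n^+\|_p\le W(\nu_{t_n},\nu)+Mt_n$. The law of $V_n$ is fixed. The lemma therefore gives $\Psi\nu=\nu$ and $[V_n,X_n^+-Z_n^+]\to0$. By (2.1) and (3.2),

$$W(\nu_{t_n},\nu)^2\le\|X_n^+-Z_n^+\|_p^2\le(1-ct_n)^2W(\nu_{t_n},\nu)^2-2t_n[V_n,X_n^+-Z_n^+].$$

Hence $cW(\nu_{t_n},\nu)^2\le-2[V_n,X_n^+-Z_n^+]\to0$.

*Step 2. Every such limit $\bar\nu$ has the property in (a).*

Let $\nu\in F(\Psi)$. Take matched steps $(Z_n,Z_n^+)$ from $\nu_{t_n}$ and $(X_n,X_n^+)$ from $\nu$. By (3.5),

$$[G(Z_n,Z_n^+),X_n^+-Z_n^+]\ge-\omega(t_n)/2.$$

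The matching property shows that $\Sigma_{\nu_{t_n}}\to\Sigma_{\bar\nu}$ in the $p$-Wasserstein distance on $\mathcal H^2$. Along a subsequence, the quadruples can therefore be realized so as to converge in $L^p$. Their limit is a pair of matched steps from $\bar\nu$ and $\nu$ that satisfies (3.1).

*Step 3. Uniqueness.*

Suppose that $\nu_1$ and $\nu_2$ both have the property in (a), and put $\delta=W(\nu_1,\nu_2)$. Let $\sigma$ be the fixed midpoint given by Lemma 2.3. Apply (3.1) to $(\nu_1,\sigma)$ and to $(\nu_2,\sigma)$, and glue along the step $(U,U^+)$ from $\sigma$. We obtain steps $(Z_i,Z_i^+)$ from $\nu_i$ with

$$\|Z_i^+-U^+\|_p\le\|Z_i-U\|_p=\delta/2,\qquad[G(Z_i,Z_i^+),U^+-Z_i^+]\ge0.$$

Since $\|Z_1^+-Z_2^+\|_p\ge\delta$, equality holds, and strict convexity gives $U^+=(Z_1^++Z_2^+)/2$. Also $\|Z_1-Z_2\|_p\le\delta$. Adding the two inequalities and using (3.3), we get

$$0\le-\tfrac12[G(Z_1,Z_1^+)-G(Z_2,Z_2^+),Z_1^+-Z_2^+]\le-c\delta^2.$$

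Thus $\delta=0$. Steps 1–3 prove (a) and (b).

*Step 4. Convergence of $(\mu_n)$.*

Put $d_n=W(\mu_n,\nu^\star)$ and suppose that $\delta=\limsup d_n>0$. As in Shioji and Takahashi [16], we compare $\mu_n$ with $\nu_t$. Here the comparison passes through an unperturbed orbit lying halfway between them.

Consider random vectors, bounded in $L^p$ by a fixed constant, that satisfy

$$\|Y-U^+\|_p,\ \|U^+-Z^+\|_p\le\tfrac\delta2+\eta,\qquad\|Y-Z^+\|_p\ge\delta-\eta,\qquad\|X-Z\|_p\le\delta+2\eta.\tag{3.6}$$

By (U), as $\eta\to0$, both $Y-U^+$ and $U^+-Z^+$ become uniformly close to $(Y-Z^+)/2$. By (3.3) and uniform continuity, we can therefore fix $\eta>0$ so small that (3.6) implies

$$[G(X,Y),Y-U^+]-[G(Z,Z^+),U^+-Z^+]\ge c\delta^2/2.\tag{3.7}$$

Fix $\tau>0$ with $M\tau<\eta/4$. Using (b), fix $t$ such that

$$W(\nu_t,\nu^\star)<\eta/4,\qquad\omega(t)<c\delta^2.\tag{3.8}$$

Let $N\to\infty$ along a subsequence with $d_N\to\delta$. All terms $o(1)$ below refer to this limit. Let $K<N$ be the largest index with $\tau_N:=\sum_{n=K}^{N-1}\theta_n\ge\tau$. By (i), $K\to\infty$ and $\tau_N\to\tau$. In particular, $d_K\le\delta+o(1)$.

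Let $\sigma_K$ be the law of the midpoint of an optimal coupling of $\mu_K$ and $\nu^\star$, and put $\sigma_{n+1}=\Psi\sigma_n$. Nonexpansiveness and (3.4) give, for $K\le n\le N$,

$$W(\sigma_n,\nu^\star)\le\frac{d_K}2,\qquad W(\mu_n,\sigma_n)\le\frac{d_K}2+M\tau_N,\qquad d_n\ge d_N-M\tau_N.\tag{3.9}$$

For $K\le n<N$, take matched steps from $\mu_n$ and $\sigma_n$, and matched steps from $\nu_t$ and $\sigma_n$. Glue them along the step from $\sigma_n$. This gives steps $(X,Y)$ from $\mu_n$, $(U,U^+)$ from $\sigma_n$ and $(Z,Z^+)$ from $\nu_t$. For large $N$, the upper bounds in (3.6) follow from (3.8) and (3.9). So does the lower bound, because

$$\|Y-Z^+\|_p\ge W(\Psi\mu_n,\Psi\nu_t)\ge d_{n+1}-M\theta_n-W(\nu_t,\nu^\star).$$

Put $a_n=[G(X,Y),Y-U^+]$ and $b_n=[G(Z,Z^+),U^+-Z^+]$. By (3.7), $a_n-b_n\ge c\delta^2/2$.

Apply (3.5) to $\mu_n$ and $\sigma_n$, and sum over $K\le n<N$. Since $W(\mu_N,\sigma_N)\ge d_N-d_K/2\ge\delta/2-o(1)$, we obtain

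$$2\sum_{n=K}^{N-1}\theta_na_n\le\frac{d_K^2}4-W(\mu_N,\sigma_N)^2+o(1)\le o(1).\tag{3.10}$$

Next apply (3.5) to $\nu_t$ and $\sigma_n$. With $\psi_n=W(\nu_t,\sigma_n)^2$, it reads

$$\psi_{n+1}-\psi_n\le2tb_n+t\,\omega(t).\tag{3.11}$$

We claim that

$$\sum_{n=K}^{N-1}\theta_n(\psi_{n+1}-\psi_n)=o(1).\tag{3.12}$$

Under (ii), summation by parts bounds the absolute value of this sum by a constant times

$$\theta_K+\theta_{N-1}+\sum_{n=K}^{N-2}|\theta_{n+1}-\theta_n|,$$

which tends to zero. Under (ii′), Lemma 2.4 bounds it by a constant times

$$\sum_{n=K}^{N-1}\theta_n\rho_{n-K}\le\ell\rho_0\sup_{n\ge K}\theta_n+\rho_\ell\tau_N$$

for every $\ell$. Letting $N\to\infty$ and then $\ell\to\infty$ proves the claim.

Multiply (3.11) by $\theta_n/t$ and sum. Together with (3.10) and (3.12), this gives

$$c\delta^2\tau_N\le2\sum_{n=K}^{N-1}\theta_n(a_n-b_n)\le\omega(t)\tau_N+o(1).$$

This contradicts (3.8). Hence $\delta=0$. ∎

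We now return to (1.1). Let $J:\mathcal H\to C$ be averaged, that is, $J=\beta I+(1-\beta)R$ with $0<\beta<1$ and $R$ nonexpansive. The main example is the resolvent of $f$, defined for $\lambda>0$ by

$$Jx\in C,\qquad\lambda f(Jx,y)+\langle y-Jx,Jx-x\rangle\ge0\quad(y\in C).$$

Suppose that $f$ is monotone, upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second. Then the resolvent is well defined and firmly nonexpansive, and $F(J)=Sol(f,C)$ [4].

**Theorem 3.2.** *Let $1<p<\infty$, assume (B), and let $J:\mathcal H\to C$ be averaged. Let $T_1,\dots,T_m$ map $C$ to nonempty closed subsets of $C$, and let $\kappa_i$ be a nonexpansive kernel sampling $T_i$. Fix $\alpha_1,\dots,\alpha_m\in[0,1)$. Starting from $x_0\in L^p$, let*

$$
\begin{cases}
y_{n,0}=z_n=Jx_n,\\
u_{n,i}\sim\kappa_i(y_{n,i-1})\ \text{ given the past},\\
y_{n,i}=\alpha_iz_n+(1-\alpha_i)u_{n,i}\qquad(1\le i\le m),\\
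x_{n+1}=\theta_n\gamma h(x_n)+(I-\theta_n\mathcal A)y_{n,m}.
\end{cases}\tag{3.13}
$$

*Let $Q(x)$ be the law of $y_{n,m}$ given $x_n=x$. Suppose that $Q$ has a bounded orbit in $\mathcal P_p$, as is the case when $C$ is bounded. Assume (i), and assume either $\alpha_m>0$ or (ii).*

*Then the law of $x_n$ converges in $W_p$ to the unique $Q$-invariant law $\nu^\star\in\mathcal P_p$ that satisfies (3.1).*

*Proof.* Run one cycle from two points $x,x'$, coupling every draw optimally. Induction on $i$ gives

$$\|u_i-u_i'\|_p\le\|y_{i-1}-y_{i-1}'\|_p\le\|Jx-Jx'\|\le\|x-x'\|,$$

and likewise $\|y_m-y_m'\|_p\le\|x-x'\|$. Thus $Q$ is nonexpansive. Moreover,

$$y_m=\alpha_m\beta x+(1-\alpha_m\beta)v,$$

where $v$ is a fixed convex combination of $Rx$ and $u_m$. The law of $v$ is a nonexpansive kernel in $x$, so $Q$ is averaged if $\alpha_m>0$. The laws of $x_n$ satisfy $\mu_{n+1}=\Phi_{\theta_n}\mu_n$, and Theorem 3.1 applies. ∎

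Taking the rule in example (b) and $\gamma=0$ gives the following result.

**Corollary 3.3.** *Let $1<p<\infty$, and let $\Psi:\mathcal P_p\to\mathcal P_p$ be nonexpansive with a bounded orbit. Let $\mathcal A$ be Lipschitz and strongly monotone, and assume (i) and (ii). Then, for every $\mu_0\in\mathcal P_p$, the sequence of push-forwards*

$$\mu_{n+1}=(I-\theta_n\mathcal A)_\#\Psi\mu_n$$

*converges in $W_p$. Its limit is the only fixed point $\nu^\star$ of $\Psi$ such that, for every $\nu\in F(\Psi)$, some optimal coupling $Z\sim\nu^\star$, $X\sim\nu$ satisfies $[\mathcal AZ,X-Z]\ge0$.*

For $\mathcal Ax=x-u$, this is Halpern's iteration in $\mathcal P_p$ with anchor $\delta_u$.

**Remark 3.4.** Under the endpoint condition, (3.1) reduces to (1.2). In Theorem 3.2, let all $\alpha_i>0$. Suppose that $\Gamma=F(J)\cap\bigcap_iF(T_i)$ is nonempty and consists of endpoints of every $T_i$, and fix $q\in\Gamma$.

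If $X$ has an invariant law, the coupling inequalities in the proof of Theorem 3.2, applied to $X$ and $q$, are equalities in $L^p$. Strict convexity then gives $JX=X=u_i$ for all $i$. So every invariant law is concentrated on $\Gamma$, and $\Gamma=\{x:Q(x)=\delta_x\}$. This set is closed, and it is convex by strict convexity of $L^p$. Hence (1.2) has a unique solution $x^\star$. The law $\delta_{x^\star}$ satisfies (3.1), so $\nu^\star=\delta_{x^\star}$.

**Example 3.5 (failure for $p=1$).** Take $\mathcal H=\mathbb R$, $C=[0,2]$, $J=P_C$, $m=1$, $\alpha_1=0$, $\mathcal A=I$, $\gamma h\equiv2$ and $\theta_n=1/(n+2)$. Conditions (i) and (ii) hold. Define

$$g(x)=x\quad(0\le x\le1),\qquad g(1+s)=1-\tfrac s4(1+\sin\ln s)\quad(0<s\le1).$$

Then $g:C\to[0,1]$ is $1$-Lipschitz. Hence $\kappa(x)=(1-g(x))\delta_0+g(x)\delta_1$ is $W_1$-nonexpansive. It samples the constant mapping $Tx=\{0,1\}$.

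In (3.13), $x_{n+1}$ equals $2\theta_n$ if $u_{n,1}=0$, and $1+\theta_n$ if $u_{n,1}=1$. Thus $q_n=\mathbb P(u_{n,1}=1)=\mathbb Eg(P_Cx_n)$ satisfies

$$q_{n+1}-q_n=\theta_n\big(2-(2+\lambda_n)q_n\big),\qquad\lambda_n=\tfrac14\big(1-\sin\ln(n+2)\big).$$

Suppose that the laws of $x_n$ converge weakly. Then $q_n$ has a limit $q$. Sum the last identity over the indices with $\ln(n+2)\in[2\pi j,2\pi j+\pi)$, and separately over those with $\ln(n+2)\in[2\pi j+\pi,2\pi j+2\pi)$. Letting $j\to\infty$ gives

$$2\pi=q\Big(2\pi+\frac{\pi-2}4\Big)\qquad\text{and}\qquad2\pi=q\Big(2\pi+\frac{\pi+2}4\Big).$$

These equations are incompatible. So Theorems 3.1 and 3.2 and Corollary 3.3 are false for $p=1$.

**Example 3.6 (failure under condition (E)).** On $C=[-1,1]$, let $Tx=\{-1\}$ for $x\ge0$ and $Tx=\{1\}$ for $x<0$. The Hausdorff distance between $Tx$ and $Ty$ is at most $2\operatorname{dist}(x,Tx)$, so condition (E) of [18] holds. Take $J=P_C$, $m=1$, $\alpha_1=1/2$, $\mathcal A=I$, $h=0$ and $x_0=1/3$. The signs of $x_n$ alternate, and

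$$|x_{n+1}|=(1-\theta_n)(1-|x_n|)/2\to1/3.$$

Thus the laws do not converge.

## 4. Application

For a self-adjoint operator $\mathcal A$ and a constant $h$, inequality (1.2) is the optimality condition of a quadratic minimization problem [9]. When $p=2$, the same interpretation holds for laws.

**Theorem 4.1.** *In Theorem 3.1, let $p=2$ and $\gamma h\equiv b$. Suppose that $\mathcal A-b=\nabla\varphi$ for some $\varphi:\mathcal H\to\mathbb R$. Then*

$$\int\varphi\,d\nu\ge\int\varphi\,d\nu^\star+\frac{\bar\gamma}2W_2(\nu,\nu^\star)^2\qquad(\nu\in F(\Psi)).$$

*In particular, $\nu^\star$ is the unique minimizer of $\int\varphi\,d\nu$ on $F(\Psi)$. If $\Psi$ is induced by a kernel, then $\nu^\star$ is ergodic.*

*Proof.* Take matched steps satisfying (3.1). Strong convexity gives

$$\varphi(X^+)\ge\varphi(Z^+)+\langle\nabla\varphi(Z^+),X^+-Z^+\rangle+\frac{\bar\gamma}2\|X^+-Z^+\|^2.$$

Taking expectations proves the inequality. For a kernel, $F(\Psi)$ is stable under mixtures and the objective is linear in $\nu$. The unique minimizer is therefore an extreme invariant law, and so it is ergodic. ∎

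We next specialize to variational inequalities. Let $B:\mathcal H\to\mathcal H$ satisfy $\langle Bx-By,x-y\rangle\ge a\|Bx-By\|^2$ for some $a>0$. For $0<\lambda<2a$, the mapping $P_C(I-\lambda B)$ is averaged, and its fixed points are the solutions of the variational inequality for $B$ on $C$. Theorems 3.2 and 4.1 give the following result.

**Theorem 4.2.** *Let $C$ be bounded, and let $B$ and $\lambda$ be as above. Let $\mathcal A$ be a bounded, self-adjoint, strongly positive linear operator. In (3.13), take $J=P_C(I-\lambda B)$, $\gamma h\equiv b$, $\alpha_i\in(0,1)$, $x_0\in L^2$ and $W_2$-nonexpansive sampling kernels. If (i) holds, then the law of $x_n$ converges in $W_2$ to the unique minimizer of*

$$\int\Big(\frac12\langle\mathcal Ax,x\rangle-\langle b,x\rangle\Big)\,d\nu(x)$$

*among the stationary laws of the unperturbed scheme.*

For example, let $C=[0,1]\times[-1,1]$, $B=0$, $m=1$ and $\alpha_1=1/2$. Sample $T(s,v)=\{(0,v),(1,v)\}$ with equal weights. This mapping has no endpoint. The stationary laws are the products of the uniform law on $[0,1]$ with an arbitrary law on $[-1,1]$. For the objective $s^2+sv+v^2$, the algorithm selects the uniform law on $[0,1]\times\{-1/4\}$.

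**Remark 4.3.** Compared with [18], Theorem 3.2 needs neither endpoints nor a common solution. In exchange, it requires nonexpansive sampling, constant weights, an averaged equilibrium step and a bounded orbit. Compared with the unperturbed iterations of [8], the scheme allows infinite dimensions and kernels that do not come from random continuous maps, and its limit does not depend on the initial law. Compared with [11], Corollary 3.3 gives convergence in the Wasserstein metric itself, for every $1<p<\infty$, without assuming asymptotic regularity.
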